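\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde O}
\newcommand{\Qs}{Q^\star}
\newcommand{\Vs}{V^\star}
\newcommand{\Ps}{P^\star}

\title{Replicable Policy Estimation: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Karbasi, Velegkas, Yang and Zhou showed that an $\eps$-optimal policy of a discounted MDP with $N$ state-action pairs can be learned $\rho$-replicably from $\tO\big(\frac{N^2\log(1/\delta)}{(1-\gamma)^5\eps^2\rho^2}\big)$ calls to a generative model. Their algorithm takes exponential time, and their efficient one has $N^3$ in place of $N^2$. We derive both results, and their bound for TV indistinguishability, from two elementary lemmas. The proof is self-contained. It needs no minimax-optimal estimator, no Gaussian mechanism and no correlated sampling. It also gives more: one algorithm has sample \emph{and time} complexity $\tO\big(\frac{N^2\log(1/\delta)}{(1-\gamma)^4\eps^2\rho^2}\big)$. A short further argument lowers the exponent $4$ to $3$, for policies and for $Q$-functions.
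\end{abstract}

\section{Introduction}

How much machinery does it take to make two runs of a reinforcement learning (RL) algorithm return the same policy? \citet{ILPS} call an algorithm \emph{replicable} if two executions with independent data and a common random seed are likely to give identical outputs. \citet{KVYZ} studied this property for tabular Markov decision processes (MDPs) with a generative model. Their main theorem consists of the three bounds below. Here $N$ is the number of state-action pairs, $\gamma$ is the discount factor, and
\[
H:=\frac1{1-\gamma},\qquad \Lambda:=\frac{\log(1/\delta)}{\eps^2\rho^2}.
\]

\begin{thm}[{\citealp[Sections 3.1, 4.2 and 4.3]{KVYZ}}]\label{thm:source}
Let $\eps,\rho\in(0,1)$. An $\eps$-optimal policy can be found with probability at least $1-\delta$ by
\begin{enumerate}
\item[(i)] a $\rho$-replicable algorithm with sample and time complexity $\tO(N^3H^5\Lambda)$, for $\delta<\rho/3$;
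\item[(ii)] a $\rho$-TV indistinguishable algorithm with sample and time complexity $\tO(N^2H^5\Lambda)$, for $\delta<\rho/5$;
\item[(iii)] a $\rho$-replicable algorithm with sample complexity $\tO(N^2H^5\Lambda)$, for $\delta<\rho/4$.
\end{enumerate}
\end{thm}

Their proof estimates the optimal $Q$-function, randomizes the estimate, and takes the greedy policy. The last step costs a factor $H^2$ in samples \citep{SY}. The first step must therefore attain the minimax rate $H^3$, which they import from \citet{SWWYY}. For (ii) they add a Gaussian mechanism, analyzed through Pinsker's inequality. For (iii) they also use the Poisson process coupling of \citet{AS}, which takes exponential time.

In this work, we prove all three parts at once (Theorem~\ref{thm:main}), in two steps. Think of the \emph{weight} of a statistical query as its standard deviation divided by its tolerance. First, queries of total weight $W$ can be answered replicably in time about $W^2/\rho^2$, by rounding each mean to a randomly shifted grid (Lemma~\ref{lem:round}). Second, value iteration can be run with total weight $\tO(NH^2/\eps)$ (Lemma~\ref{lem:vi}). The first lemma involves no MDPs, and the second is a deterministic induction. Because the iterates approach the optimum from below, their greedy policy loses nothing, and the minimax rate is not needed. The only concentration inequalities used are those of Chebyshev and Hoeffding.

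The proof is complete at the end of Section~\ref{sec:policy}. \citet{KVYZ} also give versions of (i)--(iii) for $Q$-functions, with $H^3$ in place of $H^5$. Section~\ref{sec:q} obtains these from the same lemmas and one variance computation, and shows that $H^3$ suffices for policies too. Table~\ref{tab} compares the results.

\begin{table}[h]
\centering
\caption{Complexity of Policy Estimation, up to Logarithmic Factors.}\label{tab}
\smallskip
\begin{tabular}{llcc}
\toprule
Result & Property & Samples & Time\\
\midrule
Theorem~\ref{thm:source}(i) & Replicable & $N^3H^5\Lambda$ & $N^3H^5\Lambda$\\
Theorem~\ref{thm:source}(ii) & TV indistinguishable & $N^2H^5\Lambda$ & $N^2H^5\Lambda$\\
Theorem~\ref{thm:source}(iii) & Replicable & $N^2H^5\Lambda$ & exponential in $N$\\
\midrule
Theorem~\ref{thm:main} & Both & $N^2H^4\Lambda$ & $N^2H^4\Lambda$\\
Theorem~\ref{thm:q} & Both & $N^2H^3\Lambda$ & $N^2H^3\Lambda$\\
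\bottomrule
\end{tabular}
\end{table}

As in \citet{KVYZ}, sample complexity is a worst-case bound on the total number of calls to the generator. Our algorithms decide during the run where to spend those calls. Theirs sample every pair equally often, and the one in (i) is also \emph{locally random}. Appendix~\ref{app} recovers these two side properties with the original bounds. Their lower bounds, which concern deterministic or locally random algorithms, and their theorem on approximate replicability are separate results that we do not reprove.

\subsection{Related Works}

\textbf{Replicability.}
Rounding to a random grid is due to \citet{ILPS}. The closest antecedent of Lemma~\ref{lem:round} is the adaptive composition of \citet[Section~6]{HIKLY}. They stop sampling early when the estimate is far from a random threshold, and so answer $d$ queries of a common tolerance efficiently at a cost quadratic in $d$. Our lemma is a weighted form of that result, with a direct proof. The weights matter here: plain monotone value iteration asks about $NH$ queries of weight $H^2/\eps$, which would give $N^2H^6\Lambda$ and miss Theorem~\ref{thm:source}. \citet{BBEGH} rederive the multiple-query oracle of \citet{KVYZ} from a general composition theorem, proved through perfect generalization and correlated sampling.

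\textbf{Replicability in RL.}
The idea of rounding every step of value iteration replicably is due to \citet{EHKS}, whose bound is cubic in $N$. For finite-horizon MDPs with $S$ states and $A$ actions, \citet{HLYY} obtain $\tO(S^2A)$ samples by correlated sampling, and $\tO(S^3A)$ samples efficiently, up to polynomial factors in the horizon. Their dependence on $A$ is better than ours, and they also handle exploration. We know of no earlier polynomial-time replicable policy estimator whose sample complexity is quadratic in $N$.

\textbf{RL with a Generative Model.}
The devices in our value iteration all come from non-replicable RL. Monotone underestimates, estimation of differences and error halving are from \citet{SWWY,SWWYY}. The cap on each step is from \citet{JKSW}. \citet{CLZ} combine this cap with dyadic blocks, which are also familiar from private counting \citep{DNPR}. Algorithm~\ref{alg} is a stripped-down version of their inner loop that works from below. The variance bound in Section~\ref{sec:q} goes back to \citet{AMK}. Our contribution is the observation that this kind of iteration has small total weight, and that replicability then follows directly.

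\section{Setting}

\subsection{Reinforcement Learning Setting}

\textbf{Markov Decision Process.}
There are finitely many states $s$, each with a finite set of actions $a$, and $N$ pairs $z=(s,a)$ in all. The rewards $r(z)\in[0,1]$ and the discount factor $\gamma\in(0,1)$ are known. The transition kernel $P$ is unknown. Given $z$, the \emph{generative model} returns an independent draw $s'\sim P(\cdot\mid z)$. We write $\E_z$ and $\Var_z$ for the mean and variance over this draw.

The value $V^\pi(s)$ of a policy $\pi$ is its expected discounted reward starting from $s$. We fix an optimal deterministic policy $\pi^\star$, with value $\Vs$, and call $\pi$ \emph{$\eps$-optimal} if $\|\Vs-V^\pi\|_\infty\le\eps$.

A call to the generator, an arithmetic operation and a uniform random number each take unit time. The notation $\tO$ hides logarithms of $N$, $H$, $1/\eps$ and $1/\rho$. Inequalities and operations on vectors are entrywise, and scalars stand for constant vectors.

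\textbf{Bellman Operator.}
For $Q\in\mathbb R^N$ define
\[
V_Q(s):=\max_aQ(s,a),\quad (TQ)(z):=r(z)+\gamma\,\E_zV_Q(s'),\quad (\Ps Q)(z):=\E_zQ(s',\pi^\star(s')).
\]
The operator $T$ is a monotone $\gamma$-contraction. Its fixed point $\Qs\in[0,H]^N$ satisfies $V_{\Qs}(s)=\Qs(s,\pi^\star(s))=\Vs(s)$ \citep{Put}. Since $V_Q(s)\ge Q(s,\pi^\star(s))$, we have
\begin{equation}\label{eq:contract}
\Qs-TQ\le\gamma\Ps(\Qs-Q).
\end{equation}
The matrix $R:=\sum_{j\ge0}(\gamma\Ps)^j=(I-\gamma\Ps)^{-1}$ is nonnegative, and each of its rows sums to $H$.

\textbf{Subsolutions.}
We call $Q$ a \emph{subsolution} if $0\le Q\le TQ$. Iterating $T$ then gives $Q\le\Qs$. Suppose also that a policy $\pi$ satisfies $Q(s,\pi(s))\ge V_Q(s)-g$ at every state. Then $V_Q(s)\le g+r(s,\pi(s))+\gamma\,\E_{(s,\pi(s))}V_Q(s')$, which unrolls to $V_Q\le V^\pi+Hg$. Hence
\begin{equation}\label{eq:greedy}
\|\Vs-V^\pi\|_\infty\le\|\Qs-Q\|_\infty+Hg.
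\end{equation}
The \emph{greedy} policy of $Q$, with ties broken in a fixed order, has $g=0$.

\subsection{Replicability}

We view the data $\bar S$ as one stream of independent draws for each pair. An algorithm reads these streams on demand.

\begin{defn}[Replicability and TV Indistinguishability; \citealp{ILPS,KKMV}]
An algorithm $\mathcal A$ with random seed $U$ is \emph{$\rho$-replicable} if $\Pr\{\mathcal A(\bar S;U)\ne\mathcal A(\bar S';U)\}\le\rho$ for every MDP, where $\bar S,\bar S',U$ are independent. It is \emph{$\rho$-TV indistinguishable} if, for every MDP, the total variation distance between its output distributions on $\bar S$ and on $\bar S'$ has expectation at most $\rho$.
\end{defn}

The first property implies the second, because a common seed couples the two output distributions.

\begin{defn}[Query Algorithm; cf.\ \citealp{Kea}]
A \emph{query} consists of a random variable $X$ that can be sampled in constant time, a \emph{tolerance} $\eta>0$ and a \emph{weight} $w\ge1$, with the promise that $\Var X\le(w\eta)^2$. An answer is \emph{valid} if it lies in $[\E X-\eta,\E X]$.

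A \emph{query algorithm} is a deterministic procedure that accesses $P$ only through queries. Its sequence of weights is fixed in advance, while $X$ and $\eta$ may depend on earlier answers. It must keep the promise as long as the earlier answers are valid.
\end{defn}

We estimate means by the standard \emph{median of means}. Let $\Var X\le\sigma^2$ and $0<\alpha\le\sigma$. By Chebyshev's inequality, an average of $\lceil4\sigma^2/\alpha^2\rceil$ draws is farther than $\alpha$ from $\E X$ with probability at most $1/4$. By Hoeffding's inequality, the median of $k$ such averages is that far with probability at most $e^{-k/8}$. So $O((\sigma/\alpha)^2\log(1/\beta))$ samples and time give an interval of length $2\alpha$ that misses $\E X$ with probability at most $\beta$, for any $\beta\le1/2$.

\section{Replicable Policy Estimation}\label{sec:policy}

In this section we prove the following theorem. It implies all three parts of Theorem~\ref{thm:source}.

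\begin{thm}\label{thm:main}
Let $\eps,\rho\in(0,1)$ and $\delta\in(0,\rho/3)$. An $\eps$-optimal policy can be found with probability at least $1-\delta$ by a $\rho$-replicable algorithm whose worst-case sample and time complexity is $\tO(N^2H^4\Lambda)$.
\end{thm}

\subsection{Replicable Answers to Weighted Queries}

We try to return each true mean rounded down to a random grid. This takes many samples only when the mean is close to a grid point, which is rare. All queries draw on one budget, so the few expensive ones can be afforded.

\begin{lem}\label{lem:round}
Let $\rho\in(0,1)$ and $\delta\in(0,\rho/3)$, and consider a query algorithm whose weights $w_i$ sum to $W$. Its queries can be answered $\rho$-replicably, using $O(W^2\log(W/\delta)/\rho^2)$ samples and time in the worst case, so that all answers are valid with probability at least $1-\delta$.
\end{lem}

\begin{proof}
Put $B:=36W/\rho$ and $\beta:=\delta/(2B^2)$. Rescale each query to have tolerance $2$. The seed assigns to query $i$ the grid $U_i+\mathbb Z$, where the $U_i$ are independent and uniform on $[0,1)$.

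To answer query $i$, compute for $j=0,1,2,\dots$ a median-of-means interval of length $2^{-j}$, using fresh samples and failure probability $\beta$. Charge $4^jw_i^2$ for it. The interval with $j=0$ is always computed. Stop once the current interval contains no grid point, or the next one would raise the total charge of the execution above $B^2$. Return the left endpoint of the last interval, rounded down to the grid.

\emph{Cost and validity.} The total charge is at most $B^2+W^2\le2B^2$, and each unit of charge costs $O(\log(1/\beta))=O(\log(W/\delta))$ samples and time. There are at most $2B^2$ intervals. By a union bound over the first one to fail, they all contain their means with probability at least $1-\delta$. In that case every answer is valid, since the interval and the rounding each lose at most $1$.

\emph{Replicability.} Consider the \emph{ideal run}, which answers each query with its true mean $\mu_i$ rounded down to its grid. This run does not depend on the data. Since $\mu_i$ is determined by $U_1,\dots,U_{i-1}$, its distance $D_i$ from the $i$-th grid is uniform on $[0,1/2]$. For $a>0$ we therefore have $\E\min\{1,a^2/D_i^2\}\le2\int_0^\infty\min\{1,a^2/x^2\}\,dx=4a$. If nonnegative numbers $x_i$ have sum greater than $1$, then $\sum_i\min\{1,x_i\}\ge1$. So Markov's inequality gives
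\begin{equation}\label{eq:seed}
\Pr\Big\{\sum_i\Big(\frac{3w_i}{D_i}\Big)^2>B^2\Big\}
\le\sum_i\E\min\Big\{1,\Big(\frac{3w_i}{BD_i}\Big)^2\Big\}
\le\frac{12W}{B}=\frac\rho3.
\end{equation}

Suppose the seed avoids this event and every interval of an execution contains its mean. We show by induction that query $i$ receives its ideal answer at a charge of at most $(3w_i/D_i)^2$. The earlier answers are ideal, so the query has mean $\mu_i$. Let $j$ be least with $2^{-j}<D_i$, so that $2^j\le2/D_i$. The intervals up to level $j$ are charged at most $\frac43\,4^jw_i^2\le(3w_i/D_i)^2$ in all, which the budget allows. Hence, by level $j$, we stop at an interval that contains $\mu_i$ and no grid point. Its left endpoint rounds to the ideal answer.

Thus two executions both equal the ideal run with probability at least $1-\rho/3-2\delta\ge1-\rho$.
\end{proof}

\subsection{Value Iteration with Small Total Weight}

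We maintain an iterate $Q_t$ and an underestimate $y_t$ of $TQ_t$. The iterates rise slowly, so the difference between two nearby iterates is a query of small weight. To keep errors from accumulating, we build $y_t$ from logarithmically many such differences. Let $t^-$ be $t$ with the last $1$ of its binary expansion changed to $0$, so that $13\mapsto12\mapsto8\mapsto0$.

\begin{algorithm}[h]
\caption{Value Iteration from Below}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $Q_0,y_0\in\mathbb R^N$, an error bound $\Delta>0$, and a reduction factor $\kappa\in(0,1)$.
\STATE Let $K:=\lceil H\ln(2/\kappa)\rceil$, let $\ell$ be the number of binary digits of $K$, and let $\eta:=\kappa\Delta/(2H\ell)$.
\FOR{$t=1,\dots,K$}
\STATE $Q_t\gets\max\big\{Q_{t-1},\ \min\{y_{t-1},\,Q_{t-1}+\Delta/H\}\big\}$.
\STATE For each pair $z$, query $X=\gamma(V_{Q_t}-V_{Q_{t^-}})(s')$, where $s'\sim P(\cdot\mid z)$, with tolerance $\eta$ and weight $2\ell(t-t^-)/\kappa$. Set $y_t(z)\gets y_{t^-}(z)+\text{the answer}$.
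\ENDFOR
\STATE Output $Q_K$.
\end{algorithmic}
\end{algorithm}

For Theorem~\ref{thm:main} we need the next lemma only with $Q_0=0$ and $b=0$. The general case is used in Section~\ref{sec:q}.

\begin{lem}\label{lem:vi}
Algorithm~\ref{alg} is a query algorithm with total weight at most $2K\ell^2/\kappa$ per pair. Suppose that $Q_0$ is a subsolution with $\Qs-Q_0\le\Delta$, and that $TQ_0-b\le y_0\le TQ_0$ for some vector $b\ge0$. If all answers are valid, then $Q_K$ is a subsolution and $\Qs-Q_K\le\kappa\Delta+Rb$.
\end{lem}

\begin{proof}
Each step raises each entry of $Q$ by between $0$ and $\Delta/H$. So $0\le X\le(t-t^-)\Delta/H=w\eta$, and the promise is kept. The gap $t-t^-$ is one of $\ell$ powers of two, and it equals $2^j$ for at most $K/2^j$ values of $t$. Hence $\sum_t(t-t^-)\le K\ell$, which gives the bound on the weight.

The mean of $X$ is $(TQ_t-TQ_{t^-})(z)$. These means telescope along the chain $t\mapsto t^-\mapsto\dots\mapsto0$, which has at most $\ell$ steps. Therefore
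\[
TQ_t-b-\ell\eta\ \le\ y_t\ \le\ TQ_t .
\]
If $Q_{t-1}$ is a subsolution, then so is $Q_t$, because $0\le Q_t\le\max\{Q_{t-1},y_{t-1}\}\le TQ_{t-1}\le TQ_t$.

Let $E:=R(b+\ell\eta)=Rb+\kappa\Delta/2$, so that $E=b+\ell\eta+\gamma\Ps E$. We claim that $\Qs-Q_t\le\gamma^t\Delta+E$. This holds for $t=0$. If it holds for $t-1$, then, using \eqref{eq:contract} in the first line,
\begin{align*}
\Qs-y_{t-1}&\le\gamma\Ps(\gamma^{t-1}\Delta+E)+b+\ell\eta=\gamma^t\Delta+E,\\
\Qs-(Q_{t-1}+\Delta/H)&\le\gamma^{t-1}\Delta+E-(1-\gamma)\Delta\le\gamma^t\Delta+E.
\end{align*}
The claim follows, since $Q_t\ge\min\{y_{t-1},Q_{t-1}+\Delta/H\}$. Finally, $\gamma^K\le e^{-K/H}\le\kappa/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Run Algorithm~\ref{alg} with $Q_0=0$, $y_0=r=TQ_0$, $\Delta=H$ and $\kappa=\eps/H$. Answer its queries by Lemma~\ref{lem:round}, and output the greedy policy of $Q_K$. The output is a function of the answers, so it is $\rho$-replicable. With probability at least $1-\delta$ all answers are valid. Then $Q_K$ is a subsolution with $\Qs-Q_K\le\eps$, and the policy is $\eps$-optimal by \eqref{eq:greedy}. The total weight is $W=\tO(NH^2/\eps)$, so the queries take $\tO(N^2H^4\Lambda)$ samples and time. The remaining work is $O(NK)$.
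\end{proof}

\section{Replicable $Q$-Function Estimation}\label{sec:q}

To reach $H^3$, we apply Algorithm~\ref{alg} repeatedly and halve the error each time. Only the starting vector $y_0$ of each round is expensive. We give it a larger tolerance at pairs where the variance is large.

\begin{thm}\label{thm:q}
Let $\eps,\rho\in(0,1)$ and $\delta\in(0,\rho/3)$. A vector $Q$ with $\|Q-\Qs\|_\infty\le\eps$, together with an $\eps$-optimal policy, can be found with probability at least $1-\delta$ by a $\rho$-replicable algorithm whose worst-case sample and time complexity is $\tO(N^2H^3\Lambda)$.
\end{thm}

\begin{proof}
By Lemma~\ref{lem:round} and \eqref{eq:greedy}, it suffices to give a query algorithm of weight $\tO(H^{3/2}/\eps)$ per pair that, on valid answers, finds a subsolution within $\eps$ of $\Qs$. Suppose $Q$ is a subsolution with $\Qs-Q\le\Delta$, where $\eps\le\Delta\le H$. We show how to halve $\Delta$ with that weight. Starting from $Q=0$ and $\Delta=H$, we then need $\lceil\log_2(H/\eps)\rceil$ rounds.

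For each pair $z$, let $X,X'\in[0,H]$ be independent copies of $\gamma V_Q(s')$, with variance $v(z)$. Ask two queries.
\begin{enumerate}
\item Query $(X-X')^2/2$, whose mean is $v(z)$, with tolerance $H$ and weight $H$. Let $u(z)$ be $H$ plus the positive part of the answer. Then $\max\{v,H\}\le u\le v+H$.
\item Query $X$ with tolerance $b(z):=\eps u(z)/(24H^2)$ and weight $24H^{3/2}/\eps$. The promise holds because $u^2/H\ge v$. Let $y_0(z)$ be $r(z)$ plus the answer, so that $TQ-b\le y_0\le TQ$.
\end{enumerate}
Now run Algorithm~\ref{alg} on $Q,y_0,\Delta$ with $\kappa=1/4$. This adds weight $\tO(H)$ per pair. By Lemma~\ref{lem:vi}, it remains to check that $Rb\le\Delta/4$.

Let $v^\star(z):=\Var_z(\gamma\Vs(s'))$ and $F:=(\Qs)^2$. The Bellman equation gives
\[
v^\star=\gamma^2\Ps F-(\Qs-r)^2\le2H-(I-\gamma\Ps)F,
\qquad\text{so}\qquad Rv^\star\le2H^2-F\le2H^2 .
\]
Since $0\le\Vs-V_Q\le\Delta$, the variance of $\gamma(\Vs-V_Q)(s')$ is at most $\Delta^2/4$. Thus $v\le2v^\star+\Delta^2/2$, and
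\[
Rb\le\frac{\eps}{24H^2}\Big(4H^2+\frac{H\Delta^2}2+H^2\Big)
=\frac1{24}\Big(5\eps+\frac{\eps\Delta}{H}\cdot\frac\Delta2\Big)\le\frac\Delta4 ,
\]
where we used $\eps\le\Delta$ and $\eps\Delta\le H$.
\end{proof}

\section{Conclusion}

Replicable policy estimation follows from one rounding lemma and one induction for value iteration, and the resulting algorithm runs in time linear in its sample bound. Two questions remain. Can quadratic sample complexity and polynomial time be achieved together when the sample sizes are fixed in advance? Can the factor $N^2$ in Theorem~\ref{thm:q} be lowered to $N$ times the number of states, as in \citet{HLYY}, with the same dependence on $H$?

\begin{thebibliography}{99}

\bibitem[Angel and Spinka(2019)]{AS}
O.~Angel and Y.~Spinka. Pairwise optimal coupling of multiple random variables. arXiv:1903.00632, 2019.

\bibitem[Azar et~al.(2013)]{AMK}
M.~G. Azar, R.~Munos, and H.~J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. \emph{Machine Learning}, 91:325--349, 2013.

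\bibitem[Banihashem et~al.(2026)]{BBEGH}
K.~Banihashem, M.~Bateni, H.~Esfandiari, S.~Goudarzi, and M.~Hajiaghayi. Replicable composition. arXiv:2604.10423, 2026.

\bibitem[Chen et~al.(2026)]{CLZ}
Z.~Chen, C.~Lu, and Z.~Zhang. Optimal model-free sample complexity for time-homogeneous MDPs. arXiv:2612.20059, 2026.

\bibitem[Dwork et~al.(2010)]{DNPR}
C.~Dwork, M.~Naor, T.~Pitassi, and G.~N. Rothblum. Differential privacy under continual observation. In \emph{STOC}, 2010.

\bibitem[Eaton et~al.(2023)]{EHKS}
E.~Eaton, M.~Hussing, M.~Kearns, and J.~Sorrell. Replicable reinforcement learning. In \emph{NeurIPS}, 2023.

\bibitem[Holenstein(2007)]{Hol}
T.~Holenstein. Parallel repetition: simplifications and the no-signaling case. In \emph{STOC}, 2007.

\bibitem[Hopkins et~al.(2024)]{HIKLY}
M.~Hopkins, R.~Impagliazzo, D.~Kane, S.~Liu, and C.~Ye. Replicability in high dimensional statistics. arXiv:2406.02628, 2024.

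\bibitem[Hopkins et~al.(2025)]{HLYY}
M.~Hopkins, S.~Liu, C.~Ye, and Y.~Yoshida. From generative to episodic: sample-efficient replicable reinforcement learning. arXiv:2507.11926, 2025.

\bibitem[Impagliazzo et~al.(2022)]{ILPS}
R.~Impagliazzo, R.~Lei, T.~Pitassi, and J.~Sorrell. Reproducibility in learning. In \emph{STOC}, 2022.

\bibitem[Jin et~al.(2024)]{JKSW}
Y.~Jin, I.~Karmarkar, A.~Sidford, and J.~Wang. Truncated variance reduced value iteration. arXiv:2405.12952, 2024.

\bibitem[Kalavasis et~al.(2023)]{KKMV}
A.~Kalavasis, A.~Karbasi, S.~Moran, and G.~Velegkas. Statistical indistinguishability of learning algorithms. arXiv:2305.14311, 2023.

\bibitem[Karbasi et~al.(2023)]{KVYZ}
A.~Karbasi, G.~Velegkas, L.~F. Yang, and F.~Zhou. Replicability in reinforcement learning. In \emph{NeurIPS}, 2023. arXiv:2305.19562.

\bibitem[Kearns(1998)]{Kea}
M.~Kearns. Efficient noise-tolerant learning from statistical queries. \emph{Journal of the ACM}, 45(6):983--1006, 1998.

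\bibitem[Kindler et~al.(2008)]{KORW}
G.~Kindler, R.~O'Donnell, A.~Rao, and A.~Wigderson. Spherical cubes and rounding in high dimensions. In \emph{FOCS}, 2008.

\bibitem[Puterman(2014)]{Put}
M.~L. Puterman. \emph{Markov Decision Processes: Discrete Stochastic Dynamic Programming}. Wiley, 2014.

\bibitem[Sidford et~al.(2018a)]{SWWYY}
A.~Sidford, M.~Wang, X.~Wu, L.~F. Yang, and Y.~Ye. Near-optimal time and sample complexities for solving Markov decision processes with a generative model. In \emph{NeurIPS}, 2018.

\bibitem[Sidford et~al.(2018b)]{SWWY}
A.~Sidford, M.~Wang, X.~Wu, and Y.~Ye. Variance reduced value iteration and faster algorithms for solving Markov decision processes. In \emph{SODA}, 2018.

\bibitem[Singh and Yee(1994)]{SY}
S.~P. Singh and R.~C. Yee. An upper bound on the loss from approximate optimal-value functions. \emph{Machine Learning}, 16:227--233, 1994.

\end{thebibliography}

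\appendix

\section{Fixed Sample Sizes and Local Randomness}\label{app}

Nothing above depends on this appendix. It recovers the two side properties of the algorithms of \citet{KVYZ}, and follows their plan of estimating first and randomizing afterwards. They call an algorithm \emph{locally random} if each output coordinate depends only on the data and on its own independent part of the seed. The product density below is in the style of \citet{KORW}, and the shared rejection sampling is standard \citep{Hol}.

\begin{prop}
Parts (i)--(iii) of Theorem~\ref{thm:source} hold for algorithms that draw the same predetermined number of samples at every pair, and the algorithm in (i) can be taken locally random. The same is true for estimating $\Qs$ within $\eps$, with $H^3$ in place of $H^5$.
\end{prop}

\begin{proof}
Run the query algorithm of Section~\ref{sec:q} with accuracy $\alpha\in(0,1)$, and let $W$ be its total weight. Answer each query with the left endpoint of a single median-of-means interval whose length is the tolerance and whose failure probability is $\delta/W$. This uses no seed. A query of weight $w$ takes a predetermined $O(w^2\log(W/\delta))$ samples, so each pair takes $\tO(H^3\log(1/\delta)/\alpha^2)$ samples and time. Clip the output $Q$ to $[0,H]^N$. With probability at least $1-\delta$ the run is \emph{successful}, meaning that $Q$ is a subsolution with $\Qs-Q\le\alpha$. Two successful runs have $\|Q-Q'\|_\infty\le\alpha$.

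We replace $Q$ by a random $\bar Q$ with $\|\bar Q-Q\|_\infty\le h$, where $h\ge\alpha$. In a successful run $\|\bar Q-\Qs\|_\infty\le2h$, and the greedy policy of $\bar Q$ is $3Hh$-optimal by \eqref{eq:greedy} with $g=2h$. So we take $h=\eps/2$ for $Q$-functions and $h=\eps/(3H)$ for policies. The choices of $\alpha$ below give the stated complexities. Since $2\delta<2\rho/3$, it suffices to prove a bound of $\rho/3$ for two successful runs.

(i) Take $\alpha=\rho h/(3N)$, and round each $Q(z)$ down to its own uniformly shifted grid of spacing $h$. The result is locally random, and so is its greedy policy. Some grid separates $Q$ from $Q'$ with probability at most $N\alpha/h=\rho/3$.

(ii) Take $\alpha=\rho h/(12\sqrt N)$, and let
\[
\psi(x):=\sqrt{3/(2h)}\,\max\{0,1-|x|/h\},\qquad \phi_Q(x):=\prod_z\psi\big(x_z-Q(z)\big).
\]
We have $\int\psi^2=1$, $\int\psi\psi'=0$ and $\int(\psi')^2=3/h^2$. Draw $\bar Q$ from the density $\phi_Q^2$, one coordinate at a time. The derivative of $\phi_Q$ in a direction $d$ has $L^2$ norm $\sqrt3\,\|d\|_2/h$. By Cauchy--Schwarz and integration along the segment from $Q$ to $Q'$,
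\[
\|\phi_Q^2-\phi_{Q'}^2\|_1\le2\|\phi_Q-\phi_{Q'}\|_2\le2\sqrt{3N}\,\alpha/h\le\rho/3 .
\]

(iii) Draw from the same density by rejection. The seed is a sequence of independent uniform points of $[-h,H+h]^N\times[0,(3/(2h))^N]$, and $\bar Q$ is the projection to $\mathbb R^N$ of the first point below the graph of $\phi_Q^2$. Two runs agree if the first point below either graph is below both. This fails with probability $\|\phi_Q^2-\phi_{Q'}^2\|_1\big/\int\max\{\phi_Q^2,\phi_{Q'}^2\}\le\rho/3$.
\end{proof}

\end{document}
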